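# How Small Can the Sieve Be? Minimax Rates for Nested Expectations under a Dimension Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based nested simulation fits a conditional expectation $f$ on a sieve, and inducing points make the fit cheap by keeping the sieve small. We determine how small it can be. The target is $E[\eta(f(X))]$, and a budget $\Gamma=nm$ is spent on $n$ scenarios with $m$ inner samples each. We assume that $X$ is known to be uniform on $[0,1]^d$, the noise is Gaussian, $f$ lies in a Sobolev ball of order $s>d/2$ with $s\ge1$, and $\eta$ has bounded first and second derivatives. For arbitrary estimators computed from a least squares fit on an $S$-dimensional linear sieve, we find the minimax mean absolute error as a function of $(n,m,S)$. The bounds match up to constants, apart from a logarithmic gap in one regime with growing $m$.

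If the sieve does not depend on the inner samples and $m$ is bounded, the rate $\Gamma^{-1/2}$ is attainable exactly when $S\gtrsim\Gamma^{\max\{d/(2s+2+d),\,(d-2)/(2s+2)\}}$. Under the best budget allocation the threshold is $\Gamma^{d/(2s+2+d)}$. With one adaptively chosen basis function it is $\Gamma^{d/(4s+d)}$, and further sequential adaptation does not help. We also show that the rate $\Gamma^{-1/2}$ stated by Liu, Ding, Wang and Zou for their inducing-point estimator fails in every dimension $d\ge3$.

## 1 Introduction

Many quantities in risk management and in the analysis of input uncertainty have the form

$$\theta=E\big[\eta(E[Y\mid X])\big],$$

where $X\in\mathbb R^d$ is a scenario, $Y$ is a simulation output and $\eta$ is a given loss function. For example, $X$ may hold the risk factors of a portfolio at a future date, and $E[Y\mid X]$ may be the loss on revaluing the portfolio. Nested simulation draws $n$ scenarios and runs the inner simulation $m$ times at each. With budget $\Gamma=nm$, the standard estimator converges at rate $\Gamma^{-1/3}$ (Gordy and Juneja, 2010).

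Smoothness of $f(x)=E[Y\mid X=x]$ lets scenarios share information. Wang, Wang and Zhang (2024) showed that kernel ridge regression (KRR) reaches $\Gamma^{-1/2}$ for smooth $\eta$ when $f$ has Sobolev smoothness $s>d$. Liu, Ding, Wang and Zou (2023), henceforth LDWZ, placed such methods in the framework of least squares estimation (LSE) on a sieve. Their main example replaces KRR by LSE on the span of $S\asymp\Gamma^{d/(2s+d)}$ kernel functions centered at inducing points. They state that this cheaper estimator attains $\Gamma^{-1/2}$ for every $s>d/2$.

That proposal makes the sieve dimension $S$ a third resource alongside $n$ and $m$. We ask what accuracy is possible for given $(n,m,S)$. We work in the Sobolev setting of LDWZ, with a known uniform scenario distribution and Gaussian noise, and obtain three results.

1. **Plug-in estimators.** For bounded $m$ and twice differentiable losses, a linear smoother can give the worst-case rate $\Gamma^{-1/2}$ if and only if $s\ge d-1$. With the dimension proposed by LDWZ, this rate fails whenever $d\ge3$.
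2. **Arbitrary estimators on a nonadaptive sieve.** The minimax error is a sum of four explicit terms, up to a logarithmic gap in one regime. The fourth term comes from the interaction of noise and compression, and replication can remove it.
3. **Sequentially chosen sieves.** The minimax error is of order $\Gamma^{-1/2}+n^{-s/d-1/2}+S^{-2s/d-1/2}$. A single adaptive basis function is enough to attain it.

The dimension $\Gamma^{d/(2s+d)}$ is the natural one for estimating $f$. For estimating $\theta$, our results show that it can be polynomially too small or polynomially too large, depending on how the sieve is built and used.

### 1.1 Related Literature

Regression and kernel smoothing for nested simulation were studied by Broadie, Du and Moallemi (2015) and Hong, Juneja and Liu (2017). Multilevel Monte Carlo reaches $\Gamma^{-1/2}$ for smooth losses by using unequal inner sample sizes (Bujok, Hambly and Reisinger, 2015). Nested kernel quadrature exploits a smooth inner integrand (Chen, Naslidnyk and Briol, 2025). These last two methods lie outside our model, which keeps the equal allocation of LDWZ.

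For estimating $f$ itself, Rudi, Camoriano and Rosasco (2015) and Yang, Pilanci and Wainwright (2017) showed that a Nyström subspace or random sketch of roughly the statistical dimension suffices. Liu, Shang and Cheng (2018) found the number of projections needed by a sketched KRR estimator and its associated test. Without a dimension constraint, integral functionals and the limits of the plug-in principle are classical topics (Birgé and Massart, 1995; Bickel and Ritov, 2003). We know of no earlier minimax bounds for nested simulation in terms of the sieve dimension.

Our proofs use several existing ideas. The upper bounds combine:

- the multistage approximation scheme of Krieg (2019);
- random sign sketches (Alon, Matias and Szegedy, 1999), used level by level in the manner of Mathé (1991);
- multilevel sampling (Heinrich, 1998);
- the usual one-step correction. Qiu, Luedtke and Carone (2020) use the related idea of building basis functions from an initial fit.

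The lower bounds use the averaging method of Bakhvalov (1959), Gaussian priors as in Heinrich (1992), and a trace argument familiar from dimension bounds for linear methods (see Hsu, 2025). The term *noise folding* comes from compressed sensing (Arias-Castro and Eldar, 2011). For the value of adaptation in linear problems, see Krieg, Novak and Ullrich (2024).

### 1.2 Notation and Organization

Let $\Omega=[0,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$. Their empirical versions are $\langle g,h\rangle_n=n^{-1}\sum_i g(x_i)h(x_i)$ and $\|\cdot\|_n$. The Euclidean norm is $|\cdot|$, and the Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $d$, the smoothness parameters and the noise variance.

Section 2 sets up the problem. Section 3 defines sieve procedures and treats the plug-in estimator. Section 4 gives the minimax rates. Section 5 applies them to inducing points and partial moments, and Section 6 concludes. Proofs are in Appendix A, and standard facts are collected in Appendix B.

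## 2 Problem Formulation

We draw i.i.d. scenarios $\mathbf x=(x_1,\dots,x_n)$ and observe $y_{ij}=f(x_i)+\varepsilon_{ij}$ for $1\le j\le m$. Let $\bar y\in\mathbb R^n$ be the vector of inner averages. The target is

$$\theta(f)=\int_\Omega\eta(f(x))\,dx.$$

**Assumption 1.** $X$ is uniform on $\Omega$, and estimators may use this fact. The function $f$ belongs to $\mathcal F=\{f:\|f\|_{H^s(\Omega)}\le1\}$, where $s>d/2$.

**Assumption 2.** The $\varepsilon_{ij}$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and they are independent of the scenarios.

These two assumptions hold throughout. The upper bounds use only that the errors are independent and centered with variance at most $\sigma^2$.

**Assumption 3.** For an integer $r$ with $1\le r\le s$, the loss belongs to

$$\mathcal E_r=\{\eta\in C^{r+1}(\mathbb R):\ \|\eta^{(j)}\|_\infty\le1\text{ for }1\le j\le r+1\}.$$

The case $r=1$ corresponds to the losses considered by LDWZ. The parameter $r$ measures the smoothness of $\eta'(f)$, which is the gradient of $\theta$ at $f$.

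## 3 LSE on a Sieve of Given Dimension

By the normal equations, knowing the least squares fit on $\operatorname{span}\{v_1,\dots,v_S\}$ is equivalent to knowing the numbers $\langle v_j,\bar y\rangle_n$. This leads to the following definition.

**Definition 1.** Let $U$ be a random seed independent of the data. A *sieve procedure of dimension $S$* chooses functions $v_1,\dots,v_S$ and observes $\ell_j=\langle v_j,\bar y\rangle_n$. It returns any measurable function $\hat\theta$ of $(\mathbf x,U,\ell_1,\dots,\ell_S)$.

- It is *nonadaptive* if each $v_j$ depends only on $(\mathbf x,U)$.
- It is *adaptive* if $v_j$ may also depend on $\ell_1,\dots,\ell_{j-1}$.

The procedure may be tailored to $\eta,n,m$ and $S$.

**Remark 1.** Nonadaptive procedures include series regression, random features and sketched KRR. They also include KRR with inducing points chosen by space-filling, uniform or leverage-score sampling. Any post-processing of the fit is allowed.

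For $*\in\{\mathrm{non},\mathrm{ad}\}$, define

$$R^*(\eta)=\inf_{\hat\theta}\sup_{f\in\mathcal F}E|\hat\theta-\theta(f)|,\qquad R_r^*=\sup_{\eta\in\mathcal E_r}R^*(\eta).$$

The infimum runs over nonadaptive or adaptive procedures of dimension $S$, respectively.

We first treat the estimator used in practice. A *linear smoother* is an $n\times n$ matrix $A$ that depends on $(\mathbf x,U)$ but not on $\bar y$ or $\eta$. Its plug-in estimator is

$$\hat\theta_A=\frac1n\sum_{i=1}^n\eta\big((A\bar y)_i\big).$$

LSE on an $S$-dimensional sieve, with or without a fixed ridge penalty, satisfies $\|A\|_F^2\le S$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $1\le S\le\infty$. If $m\le\sqrt n$, every linear smoother with $\|A\|_F^2\le S$ satisfies*

$$\sup_{\eta\in\mathcal E_r}\sup_{f\in\mathcal F}E|\hat\theta_A-\theta(f)|\gtrsim\Gamma^{-1/2}+S^{-\frac{s+r}{d}}+\Gamma^{-\frac{s+r}{s+r+d}}.$$

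*Conversely, LSE on a suitable piecewise polynomial sieve of dimension at most $S$ attains this bound with $n^{-1/2}$ in place of $\Gamma^{-1/2}$. The bound is therefore sharp for bounded $m$.*

The case $S=\infty$ covers every linear smoother, including full KRR with any kernel and any penalty chosen independently of $\bar y$.

## 4 Asymptotic Analysis

We now allow any use of the fit. For $N\ge1$, put

$$\mathcal B(N)=\Gamma^{-\frac12}+n^{-\frac sd-\frac12}+S^{-\frac{s+r}d-\frac12}+\frac{\min\{N,(\Gamma S)^{d/(2s+d)}\}^{\frac12-\frac rd}}{\sqrt{\Gamma S}}.\tag{1}$$

**Theorem 2.** *Under Assumptions 1–3, for all $n,m,S\ge1$,*

$$\mathcal B\big(n/\log(en)\big)\lesssim R_r^{\rm non}\lesssim\mathcal B(n).$$

The first two terms in (1) are present even without a dimension constraint. The third is the price of compression, and it persists without noise. It improves on the corresponding plug-in term by a factor $S^{-1/2}$.

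The fourth term is noise folding. The relevant direction $\eta'(f)$ is unknown when the sieve is chosen. The sieve must therefore cover many directions at once, and it collects noise from all of them. This term matters only when $r<d/2$.

The two bounds in Theorem 2 differ by at most a factor $\sqrt{\log(en)}$. They agree in the two cases of most interest.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $n/\log(en)\gtrsim\Gamma^{d/(2s+2r)}$, and in particular if $m$ is bounded, then*

$$R_r^{\rm non}\asymp\Gamma^{-1/2}+S^{-\frac{s+r}d-\frac12}+(\Gamma S)^{-\frac{s+r}{2s+d}}.$$

*(ii) The minimum of $R_r^{\rm non}$ over allocations with $nm\le\Gamma$ is of order*

$$\Gamma^{-1/2}+S^{-\frac{s+r}d-\frac12}.$$

*It is attained with $n\asymp\Gamma^{d/(2s+d)}$ and $m\asymp\Gamma^{2s/(2s+d)}$.*

Replication helps because averaging within a scenario reduces the noise before compression takes place.

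**Theorem 3.** *Under Assumptions 1–3, for all $n,m,S\ge1$,*

$$R_r^{\rm ad}\asymp\Gamma^{-1/2}+n^{-\frac sd-\frac12}+S^{-\frac{2s}d-\frac12}.$$

*The upper bound is attained by a procedure in which only the last basis function is adaptive. The lower bound holds already for $\eta(z)=z^2$.*

Table 1 lists the resulting thresholds.

| Estimator and sieve | Allocation | Smallest order of $S$ giving rate $\Gamma^{-1/2}$ |
|---|---|---|
| Plug-in LSE, nonadaptive, same sieve for all losses | bounded $m$ | $\Gamma^{d/(2s+2r)}$ if $s+r\ge d$; otherwise none |
| Any estimator, nonadaptive | bounded $m$ | $\Gamma^{\max\{d/(2s+2r+d),\,(d-2r)/(2s+2r)\}}$ |
| Any estimator, nonadaptive | best | $\Gamma^{d/(2s+2r+d)}$ |
| Any estimator, adaptive | any $n\gtrsim\Gamma^{d/(2s+d)}$ | $\Gamma^{d/(4s+d)}$ |

*Table 1. Necessary and sufficient sieve dimensions under Assumptions 1–3.*

**Remark 2.** The dimension $S$ counts retained linear statistics, not arithmetic operations. The optimal procedures in Theorems 2 and 3 integrate against the known law of $X$. Their basis functions can be taken in the Matérn space by interpolation at the scenarios, but they are not individual kernel translates.

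## 5 Examples

### 5.1 Kernel Ridge Regression with Inducing Points

Section 5.1.1 of LDWZ takes $m$ bounded and uses LSE on $S\asymp n^{d/(2s+d)}$ Matérn inducing points selected from the scenarios. Theorem 1 with $r=1$ shows that the worst-case error is at least of order

$$\Gamma^{-(s+1)/(2s+d)}.$$

This is slower than $\Gamma^{-1/2}$ whenever $d\ge3$. The failure also occurs for a single fixed problem.

**Proposition 1.** *Let $d\ge3$ and fix $m$. Let $A_n$ be linear smoothers with $\|A_n\|_F^2\le Cn^{d/(2s+d)}$. There are $f\in\mathcal F$ and $\eta\in\mathcal E_1$, independent of $n$, for which $\hat\theta_{A_n}-\theta(f)$ is not $O_{\mathbb P}(\Gamma^{-1/2})$.*

This contradicts the rate stated in LDWZ for that estimator. Their Theorem 2 contains the approximation error to the first power, whereas the conclusion of their example would need its square. Their synthetic experiments on nested expectations use $\eta(z)=z^2$. For that loss $\eta'(f)$ is as smooth as $f$, so those experiments do not conflict with our results.

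For bounded $m$ and $r=1$, Corollary 1 says more. If $d^2>4(s+d)$, no post-processing of a nonadaptive fit of this dimension attains $\Gamma^{-1/2}$ in the worst case. Table 2 gives the exponents for the Laplace kernel, where $s=(d+1)/2$, in the two dimensions of those experiments.

| Exponent of $\Gamma$ in $S$ | $d=10$ | $d=50$ |
|---|---|---|
| Proposed by LDWZ | 0.476 | 0.495 |
| Needed: plug-in, bounded $m$ | unattainable | unattainable |
| Needed: nonadaptive, bounded $m$ | 0.615 | 0.906 |
| Needed: nonadaptive, best allocation | 0.435 | 0.485 |
| Needed: adaptive | 0.313 | 0.329 |

*Table 2. Sieve dimensions for the worst-case rate $\Gamma^{-1/2}$, with $r=1$.*

### 5.2 Partial Moments

The lower bound in Theorem 2 is proved with oscillating losses. The same obstruction occurs for standard fixed losses, including the expected excess loss ($k=1$) and the semivariance ($k=2$).

**Proposition 2.** *Let $\eta(z)=\max(z,0)^k$ for an integer $k\ge1$, and put $r=k-\frac12$. Suppose Assumptions 1 and 2 hold and $s\ge\max(r,3/2)$. Then*

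$$R^{\rm non}(\eta)\gtrsim\mathcal B\big(n/\log(en)\big).$$

For $k=3$ the loss is twice continuously differentiable. It meets the hypotheses of LDWZ after a modification outside the range of $\mathcal F$. With bounded $m$ and their choice of $S$, no nonadaptive procedure attains $\Gamma^{-1/2}$ uniformly over $\mathcal F$ for this loss when $d^2>10(s+d)$. For the Laplace kernel, this means $d\ge16$.

**Remark 3.** The upper bound in Theorem 2 uses only that $\eta'$ is bounded and Lipschitz and that $\eta'(f)$ is bounded in $H^r$, for some real $0<r\le s$. The map $f\mapsto|f|$ is bounded on $H^r$ for $0<r<3/2$ (Bourdaud and Meyer, 1991). Hence the exponents in Proposition 2 cannot be improved for the semivariance.

## 6 Conclusion

In the Sobolev model considered here, the sieve dimension needed for the rate $\Gamma^{-1/2}$ depends on the smoothness of the loss, the allocation and the use made of the fit. Randomization, replication and one adaptive basis function can each reduce it by a polynomial factor. No sequentially chosen linear sieve can go below $\Gamma^{d/(4s+d)}$.

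Several questions remain. We have not closed the logarithmic gap in Theorem 2. We do not know whether individual kernel translates can attain the rates of Theorems 2 and 3. Unknown scenario distributions and value-at-risk are not treated.

## Appendix A. Proofs of the Main Theorems

Throughout, $t=s/d>1/2$ and $\rho=r/d\le t$. Facts (B1)–(B5) are stated in Appendix B.

### A.1 Lemmas for the Lower Bounds

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\chi\ge0$. For an integer $K\ge1$, put $N=K^d$ and index the cubes of side $1/K$ by $\lambda\in\{0,\dots,K-1\}^d$. The first lemma is classical.

**Lemma 1.** *If $\eta'\ge c>0$ on $[1/4,3/4]$, every estimator has worst-case error $\gtrsim\Gamma^{-1/2}+n^{-t-1/2}$.*

*Proof.* For the first term, apply (B5) to the constant functions $\frac12\pm c'\Gamma^{-1/2}$ with $c'$ small.

For the second, take $2n\le N\lesssim n$ and

$$f=\tfrac12+c'N^{-t}\sum_\lambda\zeta_\lambda\chi(K\cdot-\lambda),$$

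where the $\zeta_\lambda$ are independent random signs. Then $f\in\mathcal F$ and $\theta(f)=\theta_0+\theta_1\sum_\lambda\zeta_\lambda$ with $\theta_1\gtrsim N^{-t-1}$. At least $N/2$ cubes contain no scenario, and their signs are independent of the data. The expected error is therefore $\gtrsim\theta_1\sqrt N$. ∎

Given $\phi\in C_c^\infty((0,1)^d)$ with $\|\phi\|=1$, the functions $\phi_\lambda=N^{1/2}\phi(K\cdot-\lambda)$ are orthonormal. We identify $q\in\mathbb R^N$ with $\sum_\lambda q_\lambda\phi_\lambda$. Then

$$\|q\|_{H^s}\lesssim N^t|q|.\tag{2}$$

This follows from the disjoint supports for integer $s$, and by interpolation otherwise.

The next lemma produces a random function at which the gradient of $\theta$ has a large high-frequency component pointing in an unpredictable direction.

**Lemma 2.** *Consider either of the following cases.*

*(a) $r\le s$ is a positive integer, and $\mathcal F'\subset\mathcal F$ is an $H^s$-ball with a Lipschitz center $f_1$. Constants may depend on $\mathcal F'$.*

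*(b) $\eta,r,s$ are as in Proposition 2, and $\mathcal F'=\mathcal F$.*

*There is a $\phi$ such that for each $K$ we can find a random function $f_0$, numbers $\gamma\asymp N^{-\rho}$ and $a_N\asymp N^{-t}$, and in case (a) a nonrandom loss $\eta\in\mathcal E_r$, with the following properties. Write $b=(\langle\eta'(f_0),\phi_\lambda\rangle)_\lambda$ and $\hat b=b/|b|$.*

*(i) $|b|\ge\gamma$ and $E[\hat b\hat b^\top]\preceq(C/N)I$.*

*(ii) If $|q|,|q'|\le a_N$, then $f_0+q\in\mathcal F'$ and*

$$|\theta(f_0+q')-\theta(f_0+q)-b\cdot(q'-q)|\le\tfrac14\gamma|q'-q|.$$

*(iii) In case (a), $\eta(0)=0$, $\|\eta\|_\infty\le1$ and $\|\eta'\|_\infty\lesssim\gamma$.*

*Proof.* We first construct $f_0$ so that

$$|b|^2\lesssim K^{-2r},\qquad E|b|^2\gtrsim K^{-2r},\qquad E(b\cdot v)^2\lesssim K^{-2r-d}|v|^2\quad(v\in\mathbb R^N).\tag{3}$$

In both cases $c_0\in(0,1]$ is a constant small enough that $f_0$ lies in the ball concentric with $\mathcal F'$ of half the radius.

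*Case (a).* Take any $\phi$, let $(\omega,\beta)$ be uniform on $[0,2\pi]^{d+1}$, and set

$$\eta(z)=(c_0/K)^{r+1}\sin(Kz/c_0),\qquad f_0(x)=f_1(x)+c_0(\omega\cdot x+\beta/K).$$

Then $\eta'(f_0)=(c_0/K)^r\cos(Kf_1/c_0+K\omega\cdot x+\beta)$. Bessel's inequality gives the first bound in (3). Plancherel's theorem gives the third, since

$$E(b\cdot v)^2\le K^{-2r}E\Big|\int e^{iKf_1(x)/c_0}v(x)e^{iK\omega\cdot x}dx\Big|^2\le K^{-2r-d}|v|^2.$$

For the second, averaging over $\beta$ gives

$$Eb_\lambda^2=\frac{(c_0/K)^{2r}}{2N}\,E\Big|\int\phi(y)e^{i\varphi_\lambda(y)}e^{i\omega\cdot y}dy\Big|^2,$$

where $\varphi_\lambda(y)=(K/c_0)\{f_1((\lambda+y)/K)-f_1(\lambda/K)\}$. These phases vanish at zero and have a common Lipschitz constant, so they lie in a fixed compact subset of $C(\Omega)$. The last expectation is continuous in the phase. It is positive because the Fourier transform of a nonzero compactly supported function cannot vanish on a cube. It is therefore bounded below, and (3) follows.

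*Case (b).* Put $\psi=\partial_1^d\chi$ and $\phi=\partial_1^k\psi$, scaling $\chi$ so that $\|\phi\|=1$. Write $x=(x_1,x')$ and set

$$f_0(x)=c_0(x_1+\omega\cdot x'-\beta),$$

with $(\omega,\beta)$ uniform on $[0,1]^{d-1}\times[0,d]$. Define the Radon transform

$$\mathcal Rg(\omega,\beta)=\int g(\beta-\omega\cdot x',x')\,dx'.$$

For $v\in\mathbb R^N$, let $\Psi=K^{-k}N^{1/2}\sum_\lambda v_\lambda\psi(K\cdot-\lambda)$, so that $\partial_1^k\Psi=v$. Integrating by parts $k$ times gives

$$b\cdot v=(-1)^kk!\,c_0^{k-1}\,\mathcal R\Psi(\omega,\beta).$$

In particular,

$$b_\lambda^2=CK^{2-2k-d}\,\mathcal R\psi(\omega,K\beta-\lambda_1-\omega\cdot\lambda')^2.$$

The function $\mathcal R\psi(\omega,\cdot)=\partial_\beta^d\mathcal R\chi(\omega,\cdot)$ is uniformly bounded, nonzero and supported in $[0,d]$. Thus $O(K^{d-1})$ coordinates of $b$ are nonzero, which gives $|b|^2\lesssim K^{1-2k}=K^{-2r}$. Integrating over $(\omega,\beta)$ gives $Eb_\lambda^2\asymp K^{1-2k-d}$, and hence the second bound in (3).

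The Fourier transform of $\mathcal R\Psi(\omega,\cdot)$ at $\xi_1$ is $\widehat\Psi(\xi_1,\xi_1\omega)$. Also, $\Psi=\partial_1^d\Psi_0$ with $\|\Psi\|\lesssim K^{-k}|v|$ and $\|\Psi_0\|\lesssim K^{-k-d}|v|$. Apply Plancherel's theorem, substitute $\xi'=\xi_1\omega$, and split the integral at $|\xi_1|=K$. This gives

$$E(b\cdot v)^2\lesssim\int|\xi_1|^{1-d}|\widehat\Psi(\xi)|^2d\xi\lesssim K^{1-d}\|\Psi\|^2+K^{d+1}\|\Psi_0\|^2\lesssim K^{-2r-d}|v|^2.$$

*Completion of the proof.* Put $\gamma^2=E|b|^2/2$. By (3), the event $|b|\ge\gamma$ has probability bounded below. Conditioning $f_0$ on this event gives (i). Part (iii) is immediate.

Let $a_N=c_1N^{-t}$ with $c_1$ small. By (2), $f_0+q\in\mathcal F'$ for $|q|\le a_N$. After integrating along the segment from $q$ to $q'$, part (ii) reduces to

$$\|\eta'(f_0+q)-\eta'(f_0)\|\le\gamma/4\qquad(|q|\le a_N).$$

If $\eta'$ is Lipschitz on the range of $\mathcal F$, the left side is $O(c_1K^{-s})$, and $s\ge r$ suffices. The remaining case is $k=1$. There, for any $h>0$, the square of the left side is at most

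$$\operatorname{vol}\{x:|f_0(x)|\le|q(x)|\}\le2h/c_0+a_N^2/h^2.$$

Taking $h=a_N^{2/3}$ and using $s\ge3/2$ bounds this by $Cc_1^{2/3}K^{-1}\le\gamma^2/16$. ∎

We take $f_0$ independent of the scenarios, the seed and the noise. Except in the proof of Proposition 1, we use $\mathcal F'=\mathcal F$. Let $\Phi$ be the $n\times N$ matrix $(\phi_\lambda(x_i))$.

**Lemma 3.** *For any matrix $A$ with $n$ columns that depends only on $(\mathbf x,U)$,*

$$E\big[|A\Phi\hat b|^2\mid\mathbf x,U\big]\le CN^{-1}\|A\|_F^2\|\Phi\|_{\rm op}^2.$$

*If $N\log N\le n$, then $E\|\Phi\|_{\rm op}^2\lesssim n$.*

*Proof.* By Lemma 2(i), the conditional expectation is at most $CN^{-1}\|A\Phi\|_F^2$. This gives the first claim.

Let $n_\lambda$ be the number of scenarios in cube $\lambda$. The columns of $\Phi$ have disjoint supports, so $\|\Phi\|_{\rm op}^2\lesssim N\max_\lambda n_\lambda$. By Jensen's inequality,

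$$E\max_\lambda n_\lambda\le\log\sum_\lambda Ee^{n_\lambda}\le\log N+(e-1)n/N.\qquad∎$$

### A.2 Proof of Theorem 1

*Lower bound.* Let $\epsilon$ be the worst-case error. Put $N_0=\Gamma^{1/(t+\rho+1)}$ and $N_1=\min(S,N_0)$. By Lemma 1, it suffices to prove $\epsilon\gtrsim N_1^{-t-\rho}$ for large $\Gamma$.

We first obtain a matrix $A'$ by setting some rows of $A$ to zero. We require that $E\|A'\|_F^2\lesssim N_1$ and that the expected fraction $p$ of removed rows is at most $3\epsilon$.

If $S\le N_0$, take $A'=A$. Otherwise we may assume $\epsilon\le N_0^{-t-\rho}=N_0/\Gamma$. Let $A_i$ be the $i$th row and $\nu_i=\sigma^2|A_i|^2/m$. Taking $f=0$ and $\eta(z)=1-\cos z$ gives

$$\epsilon\ge E\,\frac1n\sum_i(1-e^{-\nu_i/2})\ge\frac13E\,\frac1n\sum_i\min(\nu_i,1).$$

Removing the rows with $\nu_i>1$ then gives $p\le3\epsilon$ and $E\|A'\|_F^2\le3\Gamma\epsilon/\sigma^2\lesssim N_0$.

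Now apply Lemma 2(a) with $C_1N_1\le N\le2^dC_1N_1$, where $C_1$ is a large constant. Since $n\ge\Gamma^{2/3}$ and $1/(t+\rho+1)<2/3$, we have $N\log N\le n$ for large $\Gamma$. Lemma 3 and the Cauchy–Schwarz inequality give

$$E\,\frac1n\sum_i|(A'\Phi\hat b)_i|\le n^{-1/2}E|A'\Phi\hat b|\le CC_1^{-1/2},$$

with $C$ independent of $C_1$.

Generate data from $f^\pm=f_0\pm a_N\hat b$ using the same scenarios, seed and noise, and call the resulting estimates $\hat\theta^\pm$. Use $\|\eta'\|_\infty\lesssim\gamma$ on retained rows and $\|\eta\|_\infty\le1$ on removed rows. For large $C_1$, this and Lemma 2(ii) give

$$E|\hat\theta^+-\hat\theta^-|\le\tfrac12\gamma a_N+2p,\qquad\theta(f^+)-\theta(f^-)\ge\tfrac32\gamma a_N.\tag{4}$$

Hence $\gamma a_N\le2\epsilon+2p\le8\epsilon$, as required.

*Upper bound.* Take the largest space $V_j$ from (B2) whose dimension $D$ is at most $N_1$. If there is none, the claimed bound is of constant order and $A=0$ suffices. Otherwise, let $A$ be the empirical projection onto $V_j$. Write $g=\eta'(f)$, and let $\bar\varepsilon$ be the vector of averaged errors. Taylor's formula gives

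$$\hat\theta_A-\frac1n\sum_i\eta(f(x_i))=\langle g,A\bar\varepsilon\rangle_n-\langle(I-A)g,(I-A)f\rangle_n+O\big(\|(I-A)f\|_n^2+\|A\bar\varepsilon\|_n^2\big).$$

For fixed $h$ we have $E\|(I-A)h\|_n^2\le\|h-P_jh\|^2$. By (B2) and (B3), the expected absolute value of the right side is

$$\lesssim\Gamma^{-1/2}+D^{-t-\rho}+D^{-2t}+D/\Gamma.$$

The outer average adds $O(n^{-1/2})$. Since $D\asymp N_1$, the result follows. ∎

### A.3 Lower Bounds in Theorems 2 and 3, and Proof of Proposition 2

Lemma 1 supplies the first two terms of each bound. For the remaining nonadaptive terms, use Lemma 2(a) for Theorem 2 and Lemma 2(b) for Proposition 2.

*The third term of (1).* Given $(\mathbf x,U)$, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the kernel of $q\mapsto(\langle v_j,q\rangle_n)_{j\le S}$. This kernel has codimension at most $S$, so

$$E|(I-\Pi)\hat b|^2\le CS/N.$$

Choose $N\asymp S$ large enough that $|\Pi\hat b|\ge1/2$ with probability at least $0.95$. On this event put $h=\Pi\hat b/|\Pi\hat b|$, so that $b\cdot h\ge\gamma/2$.

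Take $f=f_0+\tau G$, where $G\sim N(0,I_N)$ is independent of everything else and $\tau=a_N/(10\sqrt N)$. Then $|\tau G|\le a_N$ with probability at least $0.99$.

Write $G=G^\perp+Zh$ with $G^\perp\perp h$. Condition on $\mathbf x$, $U$, the noise, $f_0$ and $G^\perp$. This fixes $\hat\theta$, while $Z$ remains standard normal. On the interval of $Z$ where $|\tau G|\le a_N$, Lemma 2(ii) shows that $\theta(f)$ increases with slope at least $\tau\gamma/4$. Within that interval, the set where $|\hat\theta-\theta(f)|\le\tau\gamma/8$ has length at most one, and so has probability at most $0.4$.

Thus, with probability at least $1/2$, we have $f\in\mathcal F$ and an error exceeding $\tau\gamma/8\asymp S^{-t-\rho-1/2}$.

*The fourth term of (1).* Take the largest $N=K^d$ with

$$N\le\min\{n/\log(en),(\Gamma S)^{1/(2t+1)}\}.$$

Then $N\log N\le n$, and $a=c\sqrt{N/(\Gamma S)}\le a_N$ for small $c$.

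Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(v_j(x_i))_{i\le n}$. The procedure depends only on $(\mathbf x,U,P\bar y)$. Consider the Kullback–Leibler divergence between the laws of this triple under $f_0\pm a\hat b$. By Lemma 3, its average over $f_0$ is

$$\frac{2ma^2}{\sigma^2}E|P\Phi\hat b|^2\le\frac{Ca^2\Gamma S}{N}=Cc^2.$$

For small $c$, some realization of $f_0$ therefore has divergence at most one. The two target values differ by at least $3a\gamma/2$. By (B5), the error is $\gtrsim a\gamma\asymp N^{1/2-\rho}/\sqrt{\Gamma S}$.

*The last term of Theorem 3.* Let $\eta(z)=z^2$. On the range of $\mathcal F$, a constant multiple of this loss agrees with a member of $\mathcal E_r$.

Take $2S+2\le N\lesssim S$ and $f=\tau G$, with $G\sim N(0,I_N)$ and $\tau=cN^{-t-1/2}$. By (2), $f\in\mathcal F$ with probability at least $0.99$.

Fix the scenarios, the seed and the noise. Each $\ell_j$ is then an affine function of $G$ whose coefficients are determined by the earlier observations. By Gram–Schmidt orthogonalization, adding directions when necessary, we may instead reveal the coordinates of $G$ along $S$ sequentially chosen orthonormal directions. By induction, the component of $G$ orthogonal to these directions is conditionally standard Gaussian.

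Consequently $\theta(f)=\tau^2|G|^2$ equals a known number plus $\tau^2$ times a chi-square variable with $N-S$ degrees of freedom. That variable has density at most $C/\sqrt N$. With probability at least $0.49$, therefore, $f\in\mathcal F$ and the error is $\gtrsim\tau^2\sqrt N\asymp S^{-2t-1/2}$. ∎

### A.4 Upper Bounds in Theorems 2 and 3

We define a pilot estimate $u$ that is linear in $\bar y$. It generally has too many coefficients to retain, so the procedure observes only certain linear functionals of it. Every linear functional of $\bar y$ has the form $\langle v,\bar y\rangle_n$ and costs one sieve dimension. We use the notation $N_j,V_j,P_j,\Delta_j$ of (B2).

**Step 1: Parameters.** Put $\kappa=\rho$ for Theorem 2 and $\kappa=t$ for Theorem 3. Let $\epsilon$ be the claimed upper bound multiplied by a large constant $C_0$. We may assume that $\epsilon$ is small, since otherwise the estimate $\eta(0)$ suffices. Put $\Lambda=\log(1/\epsilon)$.

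Let $J\le L$ be the largest integers with

$$N_J\le\epsilon^{-1/(t+\kappa+1/2)},\qquad N_L\le\epsilon^{-1/(t+1/2)}.$$

By increasing $C_0$, we can make $N_J/S$ and $N_L/n$ smaller than any given constant. With $\delta=N_L^{-t}$, we have

$$\delta^2\asymp\epsilon^2N_L\lesssim\epsilon,\qquad N_L/\Gamma\lesssim\delta^2,\qquad\delta^2/n+1/\Gamma\lesssim\epsilon^2.\tag{5}$$

For a block $\mathcal I$ of indices and a function $v$, define the residual measure

$$\mu_{\mathcal I,v}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}(\bar y_i-v(x_i))\delta_{x_i},$$

where $\delta_{x_i}$ is a point mass. Conditionally on functions $g,v$ that are independent of the block,

$$E\int g\,d\mu_{\mathcal I,v}=\langle g,f-v\rangle,\qquad\operatorname{Var}\int g\,d\mu_{\mathcal I,v}\le\frac1{|\mathcal I|}\int g^2\Big\{(f-v)^2+\frac{\sigma^2}m\Big\}.\tag{6}$$

**Step 2: The pilot.** This is the scheme of Krieg (2019), with noise added. Choose disjoint blocks $\mathcal I_0,\dots,\mathcal I_L$ with $|\mathcal I_j|=\lfloor n/(4N_L)\rfloor N_j$. Together they use at most $n/2$ scenarios. Set

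$$u_{-1}=0,\qquad u_j=u_{j-1}+P_j\mu_{\mathcal I_j,u_{j-1}},\qquad u=u_L.$$

Given the earlier blocks, $u_j$ has mean $P_jf$. Summing (6) over an orthonormal basis of $V_j$ gives

$$E\|u_j-f\|^2\le C2^{-2sj}+\vartheta\big(E\|u_{j-1}-f\|^2+\sigma^2/m\big),$$

where $\vartheta\asymp N_L/n$. We may assume $\vartheta\le2^{-2s-1}$. Iterating and using (5) gives $E\|u_j-f\|^2\lesssim\delta^2$ for $j=L-1$ and $j=L$.

Put $B=1+\|u-f\|/\delta$. Then $EB^2\lesssim1$, and $\|\Delta_ju\|\lesssim BN_j^{-t}$ for $j<L$. Let $E_u$ denote expectation conditional on the pilot blocks. It is enough to bound conditional mean absolute errors by $CB^2\epsilon$.

**Step 3: Sketches.** A *sketch of size $k$* of a vector $b$ is

$$\tilde b=\frac1k\sum_{i=1}^k(b\cdot\zeta_i)\zeta_i,$$

where the $\zeta_i$ have independent random sign entries. It requires $k$ linear functionals of $b$. For fixed $a$, the variable $Z=a\cdot(\tilde b-b)$ satisfies

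$$EZ=0,\qquad EZ^2\le\frac2k\sum_{p\ne q}a_p^2b_q^2,\qquad EZ^4\le81(EZ^2)^2.\tag{7}$$

The first two statements follow by expansion, and the third is (B4). All sketches below use fresh signs. Functions are sketched in orthonormal coordinates.

For $J\le j<L$, let $D_j$ be a sketch of $\Delta_ju$ in $V_{j+1}\ominus V_j$, of size $S_j=\lceil N_J/(j-J+1)^2\rceil$. Define

$$e_j=\Delta_ju-D_j,\qquad h_j=P_ju+\sum_{l=j}^{L-1}D_l=u-\sum_{l=j}^{L-1}e_l,\qquad h_L=u.$$

Thus $h_{j+1}-h_j=e_j$. Put $\tau_j=N_j^{1/2-t}S_j^{-1/2}$. By (7), (B2) and $t>1/2$,

$$\sup_x\big(E_ue_j(x)^4\big)^{1/4}\lesssim B\tau_j,\qquad\sum_j\tau_j\lesssim N_J^{-t},\qquad\sum_j\frac{\tau_j^2}{S_j}\lesssim N_J^{-2t-1}.\tag{8}$$

The first bound is uniform in $x$, even when $\Delta_ju$ is concentrated on a few cubes. This is what allows uniform sampling in the next step.

**Step 4: Sampling cubes.** For $J\le j<L$, draw $S_j$ cubes $Q_{j,i}$ of level $j$ independently and uniformly. Set $\xi_j=(N_j/S_j)\sum_i\mathbf 1_{Q_{j,i}}$. For fixed $g$,

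$$E\xi_j(x)=1,\qquad\operatorname{Var}\xi_j(x)\le N_j/S_j,\qquad\operatorname{Var}\int\xi_jg\le\|g\|^2/S_j.\tag{9}$$

For a function $\varphi:\mathbb R\to\mathbb R$, define

$$[\varphi]=\varphi(h_J)+\sum_{j=J}^{L-1}\xi_j\{\varphi(h_{j+1})-\varphi(h_j)\}.$$

Its mean over the sampled cubes is $\varphi(u)$. To compute it, we need $P_Ju$, the sketches $D_j$, and the restriction of $P_{j+1}u$ to each sampled cube of level $j$. These amount to $O(N_J+L)=O(N_J)$ nonadaptive linear functionals.

Let $W=[\eta']$ and $w^2=\delta^2+\sum_jN_j^{2-2t}/S_j^2$. By (8) and (9),

$$\sup_xE_u\{W(x)-\eta'(u(x))\}^2\lesssim B^2w^2,\qquad w^2\lesssim\Lambda^5\big(N_J^{-2t}+N_L^{2-2t}N_J^{-2}\big).\tag{10}$$

Since $\kappa\le t$ and $(1-t)/(t+\frac12)<1/(2t+\frac12)$, we have $w\lesssim1$. Hence $\sup_xE_uW(x)^2\lesssim B^2$. By (B2), the same bound holds for every $P_jW$.

**Step 5: Estimating $\theta(u)$.** Let $\mathrm{id}(z)=z$, and define

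$$H=\int[\eta]\quad\text{for Theorem 2},\qquad H=\int[\eta]+\langle\eta'(h_J),u-[\mathrm{id}]\rangle\quad\text{for Theorem 3}.$$

In both cases,

$$H-\theta(u)=\sum_j\int(\xi_j-1)g_j,\qquad g_j=\eta(h_{j+1})-\eta(h_j)-e_jp_j.$$

For Theorem 3 this holds with $p_j=\eta'(h_J)$. For Theorem 2 it holds with $p_j=P_j\eta'(f)$, because $(\xi_j-1)p_j\in V_j$ is orthogonal to $e_j$.

Taylor's formula gives $|g_j|\le|e_j|(|e_j|+|\eta'(h_j)-p_j|)$. For Theorem 3, the last difference is at most $\sum_l|e_l|$. For Theorem 2, it is at most

$$\sum_l|e_l|+|u-f|+|\eta'(f)-P_j\eta'(f)|,$$

and the last two summands are nonrandom under $E_u$. In both cases (8), (B2) and (B3) give $E_u\|g_j\|^2\lesssim B^4\tau_j^2N_J^{-2\kappa}$. The $\xi_j$ are independent of each other and of the sketches, so (9) yields

$$E_u\{H-\theta(u)\}^2\lesssim B^4N_J^{-2t-2\kappa-1}\lesssim B^4\epsilon^2.\tag{11}$$

**Step 6: The linear correction.** Let $\mathcal I$ consist of the unused indices, so that $|\mathcal I|\ge n/2$, and put $\mu=\mu_{\mathcal I,u}$. Let $T$ be either the identity or a projection $P_M$ with $M\ge L$ and $N_M^{-t-\rho}\lesssim\epsilon$. We claim that

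$$E_u\Big|\theta(u)+\int TW\,d\mu-\theta(f)\Big|\lesssim B^2\epsilon.\tag{12}$$

Put $q=T(f-u)$. The quantity inside the absolute value is the sum of four terms.

1. The Taylor remainder $\theta(u)+\langle\eta'(u),f-u\rangle-\theta(f)$ is $O(B^2\delta^2)$.
2. The truncation term $-\langle(I-T)\eta'(u),(I-T)f\rangle$ vanishes if $T=I$. Otherwise it is $O((B\delta+N_M^{-\rho})N_M^{-t})$.
3. By (8) and (9), the term $\langle W-\eta'(u),q\rangle$ has second moment at most $\sum_jE_u\|e_jq\|^2/S_j\lesssim B^4N_J^{-4t-1}$.
4. By (6) and Step 4, the term $\int TW\,d\mu-\langle W,q\rangle$ has second moment $\lesssim B^4(\delta^2/n+1/\Gamma)$.

Together with (5), these bounds prove (12).

**Step 7: The adaptive procedure.** Take

$$\hat\theta=H+\int W\,d\mu=\int[\eta]-\langle\eta'(h_J),[\mathrm{id}]\rangle+\Big\{\langle\eta'(h_J),u\rangle+\int W\,d\mu\Big\}.$$

The observations of Step 4 determine $h_J$ and $W$. Once these are fixed, the expression in braces is a single linear functional of $\bar y$. The total dimension is $O(N_J)$, which is at most $S$ for large $C_0$. Equations (11) and (12), with $T=I$, prove the upper bound in Theorem 3.

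**Step 8: The nonadaptive procedure for $\rho\ge1/2$.** Take $\hat\theta=H$. With $g=\eta'(f)$,

$$\theta(u)-\theta(f)=\langle P_Lg,u-P_Lf\rangle-\langle(I-P_L)g,(I-P_L)f\rangle+O(B^2\delta^2).$$

Since $\|P_Lg\|_\infty\lesssim1$, applying (6) to the block $\mathcal I_L$ shows that the first term has second moment $\lesssim\delta^2/n+1/\Gamma$. The second term is $O(N_L^{-t-\rho})=O(\epsilon)$. Combining these bounds with (11) proves the claim.

**Step 9: The nonadaptive procedure for $\rho<1/2$.** Here we also sketch the correction. Put $\alpha=t+\rho$ and $N_\star=\epsilon^{-1/\alpha}$. Let $M\ge L$ be the largest integer with $N_M\le\min(n,N_\star)$. Take $T=P_M$ if $N_\star\le n$, and $T=I$ otherwise.

If $n>(\Gamma S)^{1/(2t+1)}$, the last term of $\mathcal B(n)$ equals $(\Gamma S)^{-\alpha/(2t+1)}$, and so $N_\star\le(\Gamma S)^{1/(2t+1)}$. Thus $N_M\le\min\{n,(\Gamma S)^{1/(2t+1)}\}$ in all cases, and

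$$N_M^{1-2\rho}/(\Gamma S)\le\epsilon^2.\tag{13}$$

Write $\mu=\sum_{i\in\mathcal I}\mu_i\delta_{x_i}$. Then

$$\int TW\,d\mu=\langle W,P_J\mu\rangle+\sum_{l=J}^{M-1}\langle\Delta_lW,\Delta_l\mu\rangle+\sum_{i\in\mathcal I}\big((T-P_M)W\big)(x_i)\,\mu_i.\tag{14}$$

For $J\le l\le M$, let

$$S_l'=\Big\lceil\frac S8\big\{(l-J+1)^{-2}+(M-l+1)^{-2}\big\}\Big\rceil.$$

Observe $P_J\mu$ exactly. In (14), replace each $\Delta_l\mu$ by a sketch of size $S_l'$, and replace the vector $(\mu_i)$ by a sketch of size $S_M'$. Let $\hat\theta$ be $H$ plus the resulting expression. All observations are nonadaptive, and their number is at most $S/2+O(N_J)\le S$.

By (11) and (12), it remains to bound the error caused by these sketches. Under $E_u$, the function $W$ is independent of the block $\mathcal I$. From (6), (10) and $N_l\le n$,

$$E_u\|(I-P_l)W\|^2\lesssim B^2(N_l^{-2\rho}+w^2),\qquad E_u\|\Delta_l\mu\|^2\lesssim B^2(\delta^2+N_l/\Gamma).$$

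The last sum in (14) vanishes unless $T=I$, in which case $N_M\asymp n$ and $1/m\asymp N_M/\Gamma$. The variance bound in (7) involves only distinct indices, and distinct scenarios are independent. The mean squared sketching error of that sum is therefore at most

$$\frac2{S_M'}\,E_u\|(I-P_M)W\|^2\,\big(\|f-u\|^2+\sigma^2/m\big).$$

Up to a factor $CB^4$, the total mean squared sketching error is thus bounded by

$$\sum_{l=J}^M\frac{(N_l^{-2\rho}+w^2)(\delta^2+N_l/\Gamma)}{S_l'}\lesssim\frac{\epsilon^2N_L}{N_J^{1+2\rho}}+\frac{N_M^{1-2\rho}}{\Gamma S}+\epsilon^2\,\frac{\Lambda^3w^2N_\star}{N_J}.\tag{15}$$

Here we used $S\ge N_J$ and $\delta^2+N_l/\Gamma\lesssim\epsilon^2N_\star$.

The first term on the right is $O(\epsilon^2)$ because $(1+2\rho)(t+\frac12)\ge t+\rho+\frac12$. The second is controlled by (13). By (10), the third is $O(\epsilon^2)$ provided that

$$\frac1\alpha<\frac{2t+1}{\alpha+\frac12}\qquad\text{and}\qquad\frac{2-2t}{t+\frac12}+\frac1\alpha<\frac3{\alpha+\frac12}.$$

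The first inequality is equivalent to $4t\alpha>1$, which holds. For the second there are two cases.

- If $\alpha\le1$, the left side is less than $1+1/\alpha$. This is at most $3/(\alpha+\frac12)$ because $(\alpha-1)(\alpha-\frac12)\le0$.
- If $\alpha>1$, then $t>\alpha-\frac12$ makes the left side less than $(4-2\alpha)/\alpha$. This is at most $3/(\alpha+\frac12)$ because $\alpha^2\ge1$.

Hence (15) is $O(\epsilon^2)$, which completes the proof of Theorem 2. ∎

### A.5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* If $\rho\ge1/2$, both the last term of (1) and the last term in part (i) are at most $\Gamma^{-1/2}$. Both parts then follow from Theorem 2. Assume $\rho<1/2$.

For (i), put $N^\circ=(\Gamma S)^{1/(2t+1)}$. If $N^\circ\le n/\log(en)$, the last term in both bounds of Theorem 2 equals $(N^\circ)^{-t-\rho}$. Otherwise both last terms are at most $(N^\circ)^{-t-\rho}\lesssim\Gamma^{-1/2}$.

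For (ii), the lower bound is immediate. With $n\asymp\Gamma^{1/(2t+1)}$, the second term of (1) is of order $\Gamma^{-1/2}$, and the last is $\lesssim n^{-t-\rho}S^{-1/2}$. This is at most $S^{-t-\rho-1/2}$ when $S\le n$, and at most $n^{-t-1/2}$ when $S>n$. ∎

*Proof of Proposition 1.* Let $\mathcal E^0=\{\eta\in\mathcal E_1:\eta(0)=0\}$, with the norm $\max(\|\eta'\|_\infty,\|\eta''\|_\infty)$. With the $H^s$ norm on $\mathcal F$, the space $\mathcal F\times\mathcal E^0$ is complete.

Use the same scenarios, seed and noise for all pairs $(f,\eta)$, and put $Z_n(f,\eta)=\hat\theta_{A_n}-\theta(f)$. This error is continuous in $(f,\eta)$ and linear in $\eta$. By Fatou's lemma, the sets

$$\mathcal C_M=\big\{(f,\eta):\ \mathbb P(|Z_n(f,\eta)|>Mn^{-1/2})\le0.1\text{ for all }n\ge M\big\},\qquad M\in\mathbb N,$$

are closed.

If the proposition were false, these sets would cover $\mathcal F\times\mathcal E^0$. By Baire's theorem and the density of smooth functions, one of them would contain $\mathcal F'\times(\eta_1+c\,\mathcal E^0)$, where $\mathcal F'$ is a ball with a smooth center. Linearity in $\eta$ then gives a constant $M'$ such that

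$$\mathbb P(|Z_n(f,\eta)|>M'n^{-1/2})\le0.2\qquad(f\in\mathcal F',\ \eta\in\mathcal E^0,\ n\ge M).\tag{16}$$

Repeat the derivation of (4) in $\mathcal F'$, with $A'=A_n$, $p=0$, $r=1$ and $N_1=n^{d/(2s+d)}$. The condition $N\log N\le n$ holds for large $n$. By Markov's inequality, $|\hat\theta^+-\hat\theta^-|\le\gamma a_N$ with probability at least $1/2$. On that event,

$$|Z_n(f^+,\eta)|+|Z_n(f^-,\eta)|\ge\tfrac12\gamma a_N\asymp n^{-(s+1)/(2s+d)}.$$

By (16), the same sum is at most $2M'n^{-1/2}$ with probability at least $0.6$. The two events intersect, which is impossible for large $n$ when $d\ge3$. ∎

## Appendix B. Background Knowledge

**(B1) Sobolev spaces.** We use the usual Sobolev–Slobodeckij norm, so a constant function $c$ has norm $|c|$. Smooth functions are dense in $H^s(\Omega)$. For $s>d/2$, the space embeds continuously in $C(\Omega)$, so $\mathcal F$ is uniformly bounded.

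**(B2) Piecewise polynomials.** Partition $\Omega$ into $N_j=2^{jd}$ dyadic cubes of level $j$. Let $V_j$ consist of the functions that are polynomials of degree at most $\lceil s\rceil$ on each cube. Let $P_j$ be the $L_2$ projection onto $V_j$, and put $\Delta_j=P_{j+1}-P_j$. Then $\dim V_j\asymp N_j$, and the Bramble–Hilbert lemma gives

$$\|g-P_jg\|\lesssim N_j^{-a/d}\|g\|_{H^a}\qquad(0<a\le s).$$

Let $Q(x)$ be the cube of level $j$ containing $x$. Equivalence of norms on polynomials gives

$$(P_jg)(x)^2\le CN_j\int_{Q(x)}g^2.$$

Consequently, any orthonormal basis $\{\psi\}$ of $V_j$ or of $V_{j+1}\ominus V_j$ satisfies $\sum_\psi\psi(x)^2\lesssim N_j$. For a finite signed measure $\mu$, we define $P_j\mu=\sum_\psi(\int\psi\,d\mu)\psi$, using a basis of $V_j$.

**(B3) Moser's composition estimate** (Taylor, 2011, Chapter 13). Let $r$ be a positive integer, and let $\varphi$ have derivatives of orders $0,\dots,r$ bounded by one. Then $\|\varphi(f)\|_{H^r}$ is bounded in terms of $\|f\|_\infty$ and $\|f\|_{H^r}$. In particular, $\|\eta'(f)\|_{H^r}\lesssim1$ under Assumptions 1 and 3.

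**(B4) Bonami's lemma** (O'Donnell, 2014, Chapter 9). A polynomial $Z$ of degree at most two in independent uniform signs satisfies $EZ^4\le81(EZ^2)^2$.

**(B5) The two-point bound** (Tsybakov, 2009, Theorem 2.2). Suppose the laws of the observations under $f$ and $f'$ have Kullback–Leibler divergence at most one. Then every estimator has mean absolute error at least $c|\theta(f)-\theta(f')|$ under one of them, where $c>0$ is an absolute constant.
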